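\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bx}{\bar\xi}
\newcommand{\dx}{\dot\xi}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Central Limit Theorem for the Performance of the Optimal Multiuser Detector for Large Dimensional Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the performance of the optimal, nonlinear, receiver of one user depends on the realization of a large random channel with $K$ interferers. The channel is real. Its entries are independent and sub-Gaussian, with zero mean, zero third moment, and a bounded variance profile in which no user has vanishing power. The symbols have an arbitrary bounded law. We assume that the replica potential has a nondegenerate global minimizer, which for i.i.d.\ entries and a convergent load excludes at most countably many noise levels.

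We prove that, up to an error $o(K^{-1/2})$, the user performs as on a scalar Gaussian channel whose signal to noise ratio is the SINR of a \emph{linear} MMSE receiver, computed on the same channel realization with explicitly reduced interference powers. This covers the minimum mean squared error and, for finite constellations, the minimum error probability and the mutual information of the user. Under a mild condition that keeps the variance away from zero, these quantities satisfy a central limit theorem, centered at the Tanaka and Guo--Verd\'u prediction and with an explicit variance.
\end{abstract}

\begin{IEEEkeywords}
CDMA, Central Limit Theorem, Decoupling Principle, LMMSE, MIMO, Optimal Multiuser Detection, Random Matrix Theory.
\end{IEEEkeywords}

\section{Introduction}

A receiver with $N$ antennas or chips which listens to $K+1$ users observes
\begin{equation}\label{model}
r=\Sigma s+\nu\in\RR^N .
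\end{equation}
Here the symbols $s_0,\dots,s_K$ are i.i.d.\ with law $\mu$, the noise $\nu$ has law ${\cal N}(0,\rho I)$, and the matrix $\Sigma=[y_0\ Y]=[y_0\ y_1\cdots y_K]$ is known to the receiver. The three objects $\Sigma,s,\nu$ are independent. We consider channels with a variance profile,
\begin{equation}\label{profile}
\Sigma_{nk}=\frac{\sigma_{nk}}{\sqrt K}W_{nk},\qquad 1\le n\le N,\quad 0\le k\le K,
\end{equation}
where the $W_{nk}$ are i.i.d. If user $0$ is recovered by the Linear Minimum Mean Squared Error (LMMSE) filter, its Signal to Interference plus Noise Ratio (SINR) is $y_0^\T(YY^\T+\rho I)^{-1}y_0$. Kammoun, Kharouf, Hachem and Najim \cite{KKHN} proved a Central Limit Theorem (CLT) for this quadratic form in the complex case, and so obtained an approximation of the outage probability.

When the symbols come from a constellation, the LMMSE filter is no longer optimal. The best receiver uses the posterior law of $s_0$ given $(r,\Sigma)$. For a given $\Sigma$, its error probability is an $N$-dimensional integral involving exponentially many terms, and no quadratic form is in sight. Its first order behavior is given by the \emph{decoupling principle} of Tanaka \cite{Tan} and Guo and Verd\'u \cite{GV}: user $0$ sees a scalar Gaussian channel with a deterministic Signal to Noise Ratio (SNR) $\gamma_0$. This principle does not say which channel realizations are better than others, nor how often a target error rate is missed.

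We answer both questions at the scale of the fluctuations. Under Assumptions {\bf A1}--{\bf A4} below, we exhibit deterministic numbers $p_k\in(0,1]$ such that the optimal receiver is governed by
\begin{equation}\label{beta}
\beta_K=y_0^\T\Big(\sum_{k=1}^Kp_k\,y_ky_k^\T+\rho I\Big)^{-1}y_0 .
\end{equation}
This is the LMMSE SINR when the power of interferer $k$ is multiplied by $p_k$. For instance, for equiprobable binary symbols, the minimum Bit Error Rate (BER) satisfies
\[
\EE\,\big|\mathrm{BER}(\Sigma)-{\cal Q}(\sqrt{\beta_K})\big|=o(K^{-1/2}),
\]
where ${\cal Q}$ is the Gaussian tail function. The fluctuations of $\beta_K$ are in general of order $K^{-1/2}$, so this identifies those of the BER, realization by realization. A CLT follows (Theorem \ref{th-clt}).

\subsection*{Applicative contexts.}
Model \eqref{profile} contains the real versions of the systems listed in \cite{KKHN}:
\begin{itemize}
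\item multiple antenna uplinks whose receive correlation matrices share their eigenvectors;
\item CDMA with unequal powers and binary or Gaussian signatures;
\item multi-carrier CDMA on frequency selective channels.
\end{itemize}
The symbols may come from any pulse amplitude constellation, and the load $K/N$ may exceed one.

\subsection*{About the literature.}
For linear receivers, second order results were obtained by Tse and Zeitouni \cite{TZ}, by Pan, Guo and Zhou \cite{PGZ}, and in \cite{KKHN}. The tails of the SINR are studied in \cite{MK}.

For the optimal receiver, the mutual information and the MMSE predicted in \cite{Tan,GV} were established for i.i.d.\ Gaussian matrices by Reeves and Pfister \cite{RP} and by Barbier, Macris, Dia and Krzakala \cite{BMDK}. Other ensembles are treated in \cite{BMMK,LFSW}, and limits of posterior marginals in \cite{SS}. These are first order results. Finer ones exist for neighboring models, such as the spiked Wigner model \cite{EKJ} and the linear model with a spherical prior \cite{LY}. We know of no earlier limit theorem for the fluctuations, with respect to the channel, of the optimal error probability of a user in this regime, even for i.i.d.\ Gaussian entries.

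The numbers $p_k$ are not new. They are the extrinsic variances of the adaptive TAP method \cite{OW} and of orthogonal and vector approximate message passing \cite{MP,RSF}. Our result concerns the exact posterior, and it does not require the fixed point equations to have a unique solution.

\subsection*{Limiting expressions vs $K$-dependent expressions.}
Following \cite{KKHN}, we do not ask the profile to converge. The notation $K\to\infty$ means that $N/K$ stays in a compact subset of $(0,\infty)$, and all deterministic approximations depend on $K$. The noise level $\rho$ may also vary in a compact subset of $(0,\infty)$.

\subsection*{Principle of the approach.}
Let $f$ be the density of the interference plus noise. For Gaussian symbols, $H=-\nabla^2\log f$ is the resolvent $(YY^\T+\rho I)^{-1}$. We treat $H$ as a resolvent in general. The key estimate is that the third derivative of $\log f$ along the signature of a new user is $o(K^{-1/2})$. It gives an approximate rank one perturbation formula for $H$. Through Stein's method, it also allows us to handle nonsmooth indexes such as the BER.

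\subsection*{Paper organization.}
Section \ref{sec-first} presents the first order quantities and Section \ref{sec-clt} the main theorem. This theorem is proved in Section \ref{sec-proof}. The Appendix contains the proofs of the first order statements.

\subsection*{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector, and $\tau(M)=\frac1K\tr M$. The notation $X=O_p(a)$ means $\|X\|_p=O(a)$, and likewise for $o_p$. The letter $Z$ denotes an independent ${\cal N}(0,1)$ variable. Positive constants $c,C$ do not depend on $K$.

\section{First Order Results: The Deterministic Approximation}\label{sec-first}

Let $D_k=\diag(\sigma_{1k}^2,\dots,\sigma_{Nk}^2)$ for $0\le k\le K$.

\paragraph*{{\bf A1}} The $W_{nk}$ are i.i.d.\ copies of a real sub-Gaussian variable $W$ with $\EE W=\EE W^3=0$ and $\EE W^2=1$. The law $\mu$ is centered, has unit variance, and is supported by an interval $[-b,b]$.

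\paragraph*{{\bf A2}} $|\sigma_{nk}|\le\sigma_{\max}<\infty$ for all $n,k,K$.

\paragraph*{{\bf A3}} $\liminf_K\min_{0\le k\le K}\tau(D_k)>0$.

\subsection{The replica potential}

Let $i(g)$ and $m(g)$ be the mutual information and the MMSE of the scalar channel $\sqrt g\,s_0+Z$. Recall \cite{GWSV} that $i'=m/2$, that $0<m(g)\le1/(1+g)$, that $m'$ is negative and bounded, and that $m$ is real analytic on $(0,\infty)$. For $u\in(0,\infty)^N$, define
\[
\gamma_k(u)=\frac1K\sum_{n}\sigma_{nk}^2u_n,\qquad
\Phi_K(u)=\frac1K\sum_{k=1}^Ki(\gamma_k(u))+\frac1{2K}\sum_{n}\big(\rho u_n-1-\log(\rho u_n)\big).
\]
Let $t$ be a global minimizer of $\Phi_K$. Put $T=\diag(t)$, $\gamma_k=\gamma_k(t)$ and $m_k=m(\gamma_k)$. Stationarity reads
\begin{equation}\label{fp}
T^{-1}=\rho I+\frac1K\sum_{k=1}^Km_kD_k,\qquad \gamma_k=\tau(D_kT),\quad 0\le k\le K .
\end{equation}
In particular, $(\rho+\sigma_{\max}^2)^{-1}\le t_n\le\rho^{-1}$.

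\begin{theorem}\label{th-first}
Under {\bf A1} and {\bf A2}, the mutual information of the interferers satisfies
\[
\frac1K I\Big(s_1,\dots,s_K;\sum_{k=1}^Ky_ks_k+\nu\ \Big|\ Y\Big)-\Phi_K(t)\xrightarrow[K\to\infty]{}0 .
\]
\end{theorem}

This is the expected extension of the formula of \cite{RP,BMDK}, and it serves here as a tool. It holds along every sequence of profiles, hence uniformly over the profiles which satisfy {\bf A2}.

\subsection{The nondegeneracy assumption}

The next assumption keeps the system away from its phase transitions.

\paragraph*{{\bf A4}} There is $c>0$ such that, for all large $K$,
\begin{equation}\label{growth}
\Phi_K(u)\ge\Phi_K(t)+\frac cK\|u-t\|^2\quad\text{for all }u\in(0,2/\rho]^N .
\end{equation}

Other local minima are allowed. The assumption holds at most noise levels, in the following sense.

\begin{proposition}\label{prop-generic}
Assume {\bf A1} and {\bf A2}.
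\begin{enumerate}
\item Let $0<\rho_1<\rho_2$ and $\varepsilon>0$. There is $c>0$ such that, for every $K$, the set of $\rho\in[\rho_1,\rho_2]$ where \eqref{growth} fails has Lebesgue measure at most $\varepsilon$.
\item Let $\sigma_{nk}=1$ and $N/K\to\alpha$, and fix $\rho$. Then {\bf A4} holds if $g\mapsto i(g)+(\rho g-\alpha\log g)/2$ has a unique global minimizer $\gamma$, with positive second derivative at $\gamma$. This is the case for all but countably many $\rho$.
\end{enumerate}
\end{proposition}

\section{Second Order Results: The Central Limit Theorem}\label{sec-clt}

Let $\Psi$ be a bounded function on the probability measures equivalent to $\mu$, such that
\begin{equation}\label{lip}
|\Psi(\pi)-\Psi(\pi')|\le C\sup\Big|\log\frac{d\pi}{d\pi'}\Big| .
\end{equation}
The associated performance index of user $0$ on the channel $\Sigma$ is
\[
R_K=\EE\big[\Psi\big(\text{law of $s_0$ given }(r,\Sigma)\big)\ \big|\ \Sigma\big].
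\]
Let $\varphi(g)$ be the same index for the scalar channel $\sqrt g\,s_0+Z$. We call $\Psi$ \emph{admissible} if, in addition, $\varphi$ is continuously differentiable on $(0,\infty)$. The main examples are these.
\begin{itemize}
\item If $\Psi$ is the variance, $R_K$ is the MMSE of user $0$, and $\varphi=m$.
\item If $\mu$ has finite support and $\Psi(\pi)=1-\max_x\pi(x)$, then $R_K$ is the minimum symbol error probability. For equiprobable binary symbols, $\varphi(g)={\cal Q}(\sqrt g)$.
\item If $\mu$ has finite support and $\Psi(\pi)$ is the entropy of $\mu$ minus that of $\pi$, then $R_K$ is the mutual information between $s_0$ and $r$ on the channel $\Sigma$, and $\varphi=i$.
\end{itemize}

As in \cite{KKHN}, one more condition prevents the variance from vanishing.

\paragraph*{{\bf A5}} $\EE W^4>1$, or $\liminf_K\frac1K\sum_{k=1}^K\tau(D_0D_k)>0$.

\begin{theorem}\label{th-clt}
Assume {\bf A1}--{\bf A4}, and let $\Psi$ be admissible. Define $\beta_K$ by \eqref{beta} with
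\[
p_k=\frac{m_k}{1-\gamma_km_k}\in(0,1] .
\]
\begin{enumerate}
\item We have
\[
\sqrt K\ \EE\,\big|R_K-\varphi(\beta_K)\big|\xrightarrow[K\to\infty]{}0 .
\]
\item Assume in addition {\bf A5}. Let
\[
A=\Big[\frac{m_k^2}K\,\tau(D_\ell D_kT^2)\Big]_{\ell,k=1}^K,\qquad {\bf g}=\big[\tau(D_0D_kT^2)\big]_{k=1}^K .
\]
Then
\begin{equation}\label{theta}
\Theta_K^2=\frac2K\,{\bf g}^\T\diag(m_k^2)\,(I-A)^{-1}{\bf g}+(\EE W^4-1)\,\tau(D_0^2T^2)
\end{equation}
is well defined, and $0<\liminf\Theta_K\le\limsup\Theta_K<\infty$. If $\liminf_K|\varphi'(\gamma_0)|>0$, then
\[
\frac{\sqrt K}{\varphi'(\gamma_0)\,\Theta_K}\big(R_K-\varphi(\gamma_0)\big)\xrightarrow[K\to\infty]{}{\cal N}(0,1)\quad\text{in distribution.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}{\em (Comparison with the LMMSE receiver)}
Formula \eqref{theta} is the variance of \cite[Theorem 3]{KKHN} for the interference profile $p_k\sigma_{nk}^2$, apart from the factor $2$, which is due to the real entries. For Gaussian symbols, $m(g)=1/(1+g)$ and our formula gives $p_k=1$. It was observed in \cite{KKHN} that constant modulus signatures minimize the variance of the LMMSE SINR. By \eqref{theta}, they do so for the optimal receiver as well.
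\end{remark}

\begin{remark}{\em (Scope)}
Complex channels, noise levels at which {\bf A4} fails, and the limit $\rho\to0$ are not covered.
\end{remark}

In Tanaka's model, Theorem \ref{th-clt}, Proposition \ref{prop-generic} and the delta method give the following statement.

\begin{corollary}
Assume {\bf A1}, with $\mu$ uniform on $\{\pm1\}$. Let $\sigma_{nk}=1$ and $N/K\to\alpha$. Define the effective SINR $\beta_K^{\rm opt}$ of the optimal detector by $\mathrm{BER}(\Sigma)={\cal Q}\big((\beta_K^{\rm opt})^{1/2}\big)$. For all but countably many $\rho>0$, with $\gamma=\lim_K\gamma_0$ as in Proposition \ref{prop-generic},
\[
\sqrt K\,(\beta_K^{\rm opt}-\gamma_0)\xrightarrow[K\to\infty]{}
{\cal N}\bigg(0,\ \frac{\gamma^2}\alpha\Big(\frac{2\gamma^2m(\gamma)^2}{\alpha-\gamma^2m(\gamma)^2}+\EE W^4-1\Big)\bigg)
\]
in distribution.
\end{corollary}

\section{Proof of Theorem \ref{th-clt}}\label{sec-proof}

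\subsection{Preliminaries}

Dividing $r$ by $\sqrt\rho$ rescales the profile and leaves $\gamma_k,p_k,\beta_K,\Theta_K$ unchanged. We therefore take $\rho=1$. Under {\bf A2} and {\bf A3}, the numbers $t_n,\gamma_k,m_k,p_k$ are bounded and bounded away from zero.

The letter $S$ denotes a deterministic diagonal matrix with $\|S\|\le1$. All estimates are uniform in $S$ and in the user indices. For a deterministic matrix $M$,
\begin{equation}\label{qf}
\EE\,y_k^\T My_k=\tau(D_kM),\qquad \mathrm{Var}(y_k^\T My_k)\le C\|M\|_F^2/K^2 .
\end{equation}

A random variable $X$ is called \emph{essentially bounded} if there is a constant $a$ such that $\|(|X|-a)_+\|_p=O(K^{-d})$ for all $p,d$. It is called \emph{negligible} if this holds for every $a>0$. Both properties are preserved by finite sums and by conditional expectations. If the moments of $X'$ grow at most polynomially in $K$, then
\begin{equation}\label{rule}
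\|XX'\|_p\le a\|X'\|_p+O(K^{-d}) .
\end{equation}
We use this rule without further mention to remove essentially bounded factors.

For $L\subset\{1,\dots,K\}$, let
\[
z_L=\sum_{k\ge1,\ k\notin L}y_ks_k+\nu ,
\]
and let $f_L$ be its density given $\Sigma$. We speak of a \emph{reduced system} when $|L|\le2$. Let $\xi,\xi^1,\xi^2$ be independent samples from the law of $\nu$ given $(z_L,\Sigma)$. Write $\la\cdot\ra$ for the average over these samples, and $\dx=\xi-\la\xi\ra$. Differentiation of $f_L$ gives
\[
\bx_L:=-\nabla\log f_L=\la\xi\ra,\qquad
H_L:=\nabla\bx_L=I-\la\dx\dx^\T\ra,\qquad
\partial_y^2\bx_L=\la\dx\,(y^\T\dx)^2\ra ,
\]
where $\partial_y$ is the derivative along a vector $y$. These functions are evaluated at $z_L$ unless another argument is shown. The Fisher information matrix is
\[
J_L=\EE[H_L|\Sigma]=\EE[\bx_L\bx_L^\T|\Sigma],\qquad 0\le J_L\le I .
\]
We write $k$ and $k\ell$ for $L=\{k\}$ and $L=\{k,\ell\}$. We omit $L$ when it is empty, and in arguments that concern one fixed system.

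Given $\Sigma$, each sample $\xi$ has law ${\cal N}(0,I)$, and $(z,\nu,\xi)$ has the law of $(z,\xi^1,\xi^2)$. Thus $\|\xi\|^2/K$ and $\|\bx\|^2/K$ are essentially bounded, and
\begin{equation}\label{nishi}
\bx^\T S\bx/K-\tau(SH)=\la\xi^\T S\xi\ra/K-\tau(S)=O_2(K^{-1/2}).
\end{equation}

Lemmas \ref{lm-apriori}--\ref{lm-add} use only {\bf A1} and {\bf A2}. The first one turns an entropy estimate into concentration. Let ${\cal H}(\theta,S)$ be the conditional differential entropy of $z-\theta S\nu$ given $\Sigma$, for $L=\emptyset$.

\begin{lemma}\label{lm-apriori}
Fix $\theta\in(0,1/4]$ and $\varepsilon>0$. Suppose that a deterministic diagonal matrix $T'$ satisfies, for both signs,
\[
{\cal H}(0,S)-{\cal H}(\pm\theta,S)\le K\big(\pm\theta\,\tau(ST')+\theta\varepsilon\big).
\]
Then, in every reduced system and for every $d$,
\[
\PP\big(|(\xi^1)^\T S\xi^2/K-\tau(ST')|>2\varepsilon+\theta N/K\big)=O(K^{-d}).
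\]
\end{lemma}

\begin{IEEEproof}
Put $F_L(\theta)=\log f_L(z_L-\theta S\nu)$. Expanding the square in the Gaussian density gives
\begin{equation}\label{mgf}
\log\la e^{\theta\nu^\T S\xi}\ra=F_L(\theta)-F_L(0)+\theta^2\|S\nu\|^2/2 .
\end{equation}
We first show that $F_L(\theta)$ concentrates. For $k\notin L$,
\[
F_L(\theta)-F_{L\cup\{k\}}(\theta)=\log\iint e^{-(s_k-x)y_k^\T\zeta-(s_k-x)^2\|y_k\|^2/2}\,\mu(dx)\,\Pi(d\zeta).
\]
Here $\Pi$ is a probability measure independent of $(y_k,s_k)$. It is supported by $\{\|\zeta\|^2\le KX\}$, where $X=C(\|Y^{(k)}\|^2+\|\nu\|^2/K)$ and $Y^{(k)}$ is $Y$ without column $k$. The moments of $X$ are bounded.

The double integral has mean at most $e^{CX}$ with respect to $y_k$. By Jensen's inequality, its logarithm is at least $-C|y_k^\T\int\zeta\,d\Pi|-C\|y_k\|^2$. Hence $F_L-F_{L\cup\{k\}}=O_p(1)$ for every $p$. Also, $\nabla_\nu F_L=O_p(\sqrt K)$. Burkholder's inequality for the pairs $(y_k,s_k)$ and the Gaussian $L^p$ Poincar\'e inequality for $\nu$ now give $F_L-\EE F_L=O_p(\sqrt K)$. Moreover, $\EE F_L=\EE F_\emptyset+O(1)$.

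We have $\EE F_\emptyset(0)=-{\cal H}(0,S)$. Since relative entropy is nonnegative, $\EE F_\emptyset(\theta)\le-{\cal H}(\theta,S)$. So, with probability $1-O(K^{-d})$, the quantity \eqref{mgf} is at most $K\theta(\tau(ST')+3\varepsilon/2+\theta N/K)$. Markov's inequality under $\la\cdot\ra$ bounds the upper tail of $\nu^\T S\xi/K$. The lower tail is obtained with $-\theta$.
\end{IEEEproof}

Errors will be measured by the number $\eta\ge K^{-1/2}$ defined by
\[
\eta^2=\frac1K+\max_{|L|\le2}\frac{\EE\|H_L\|_F^2}{K^2}.
\]
Fix a reduced system $L$ and a user $k$ absent from it, that is, $k\in L\cup\{0\}$. Write $y=y_k$ and $\kappa=\partial_y^2\bx$. Note that $y$ is independent of $z$ and of the columns present in the system. The first part of the next lemma is in the spirit of the Ghirlanda--Guerra identities \cite{GG}.

\begin{lemma}\label{lm-third}
\begin{enumerate}
\item For any deterministic $a$, we have $\eta^2\le C/K+CK^{-1/2}\max_{|L|\le2}\|\tau(H_L)-a\|_2$. In particular, $\eta=O(K^{-1/4})$.
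\item Uniformly in $|u|\le2b$,
\[
y^\T S\kappa(z+uy)=O_2(\eta),\qquad \kappa(z+uy)=O_2(\sqrt K\eta).
\]
\item If $(\xi^1)^\T S\xi^2/K-\tau(ST)$ is negligible, both $O_2$ may be replaced by $o_2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use Stein's second order formula \cite{BZ}: for a smooth vector field $G$,
\[
\EE(\nu^\T G(\nu)-\mathrm{div}\,G(\nu))^2=\EE\|G\|^2+\EE\,\tr(\nabla G)^2 .
\]
Take $G=S\bx$. Then $\nu^\T S\bx-\tr SH$ is the sum of the orthogonal variables $(\nu-\bx)^\T S\bx$ and $\la\xi^\T S\xi\ra-\tr S$. Therefore
\begin{equation}\label{sos}
\EE(\dx^\T S\bx)^2+\EE(\la\xi^\T S\xi\ra-\tr S)^2=\EE\|S\bx\|^2+\EE\,\tr(SH)^2 .
\end{equation}
For $S=I$, this yields $\EE\|H\|_F^2\le2N-\EE\,\bx^\T H\bx$. Gaussian integration by parts gives
\[
2\EE\,\bx^\T H\bx=2\EE\,\nu^\T H\bx=\EE\big[(\|\nu\|^2-N)(\|\bx\|^2-Ka)\big].
\]
The Cauchy--Schwarz inequality and \eqref{nishi} prove the first part.

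Next take $u=0$. Let $q_{ij}$ denote any variable of the form $(\dx^i)^\T D\dx^j/K$, with $D$ deterministic, diagonal and bounded. Put $\dot q_{ii}=q_{ii}-\la q_{ii}\ra$. Then $\EE q_{12}^2\le C\EE\|I-H\|_F^2/K^2\le C\eta^2$. Moreover,
\[
K\dot q_{11}=\xi^\T D\xi-\la\xi^\T D\xi\ra-2\dx^\T D\bx ,
\]
so that $\dot q_{11}=O_2(\eta)$ by \eqref{sos}. The variable $q_{12}$ is essentially bounded. Under the hypothesis of the third part it is negligible, because it is obtained by centering $(\xi^1)^\T D\xi^2/K$ in each sample.

The square of $y^\T S\kappa$ is the $\la\cdot\ra$-average of a product of six linear forms in $y$, three for each of two samples. Expand its expectation over $y$ in cumulants. Blocks of size one or three vanish by {\bf A1}. The remaining terms have the forms
\[
\la q_{12}q_{12}'q_{12}''\ra,\quad
\la q_{11}q_{12}q_{22}\ra,\quad
K^{-1}\la q_{12}w_{2,2}\ra,\quad
K^{-1}\la q_{22}w_{3,1}\ra,\quad
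K^{-2}\la w_{3,3}\ra ,
\]
where $w_{i,j}=\frac1K\sum_nc_n(\dx_n^1)^i(\dx_n^2)^j=O_2(1)$, with bounded deterministic $c_n$.

Since $\la\dx\ra=0$, we may replace $q_{11},q_{22}$ by $\dot q_{11},\dot q_{22}$ in the second and fourth forms. The last three forms then have expectation $O(\eta/K)=o(\eta^2)$. Each of the first two contains a factor $q_{12}$ and two more factors which are $O_2(\eta)$. By \eqref{rule}, their expectations are $O(\eta^2)$, and $o(\eta^2)$ if $q_{12}$ is negligible. Finally,
\[
\|\kappa\|^2=K\la q_{12}\,(y^\T\dx^1)^2(y^\T\dx^2)^2\ra ,
\]
and the expectation of this over $y$ is $K$ times a sum of terms of the first three forms.

It remains to shift by $uy$. Let $G$ be $y^\T S\kappa$ or $\kappa$. Then $\EE\|G(z+uy)\|^2=\EE[\Lambda\|G(z)\|^2]$, where
\[
\Lambda=\frac{f(z-uy)}{f(z)}=\la e^{uy^\T\xi-u^2\|y\|^2/2}\ra .
\]
With respect to $y$ alone, the $L^2$ norm of $\Lambda$ is at most $\la e^{C\|\xi\|^2/K}\ra$, which is essentially bounded. Also, $G(z)$ is a polynomial of degree at most three in independent copies of $W$. Such polynomials satisfy $\|G\|_4\le C\|G\|_2$, with $C$ depending only on the law of $W$. This is hypercontractivity \cite[Section 3]{MOO}, and the vector case follows by Minkowski's inequality. The Cauchy--Schwarz inequality in $y$ gives
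\[
\EE\|G(z+uy)\|^2\le C\,\EE\|G(z)\|^2+O(K^{-d}),
\]
which completes the proof.
\end{IEEEproof}

We now add user $k$ to the system. Write $s=s_k$ and $z'=z+sy$, and mark with a prime the quantities of the enlarged system. Let $\pi$ be the law of $s$ given $(z',\Sigma)$, and $v$ its variance. Conditioning on an observation always includes conditioning on $\Sigma$. Put
\[
h=y^\T\bx,\qquad \Gamma^S=y^\T SHy,\qquad \Gamma=y^\T Hy,
\]
\[
e_S=\int_{-2b}^{2b}|y^\T S\kappa(z+uy)|\,du,\qquad e_*=\int_{-2b}^{2b}\|\kappa(z+uy)\|\,du .
\]
For $a,g\in\RR$, let $\pi_{a,g}$ be the probability measure proportional to $e^{ax-gx^2/2}\mu(dx)$.

\begin{lemma}\label{lm-add}
The following bounds hold:
\begin{gather}
\sup\big|\log(d\pi/d\pi_{h+s\Gamma,\Gamma})\big|\le Ce_I,\label{post}\\
\|\Cov(\nu,s|z')+vHy\|\le Ce_*,\qquad |y^\T S\,\Cov(\nu,s|z')+v\Gamma^S|\le Ce_S,\label{cov}\\
\|\Cov(\bx|z')\,y-v\Gamma Hy\|\le C(e_*|\Gamma|+e_I\|Hy\|+e_Ie_*).\label{cov2}
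\end{gather}
Moreover, $J-J'=\EE[\Cov(\bx|z')|\Sigma]=\EE[(\bx-\bx')(\bx-\bx')^\T|\Sigma]$, and
\begin{equation}\label{pert}
\bx-\bx'=O_2(\sqrt K\eta),\quad \tau(S(H-H'))=O_2(\eta),\quad \Gamma^S-\tau(SD_kH)=O_2(\eta).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The measure $\pi(dx)$ is proportional to $f(z+(s-x)y)\mu(dx)$. A Taylor expansion of $\log f$ gives \eqref{post}. Given $z'$, and given that the symbol equals $x$, the noise has mean
\[
\bx(z'-xy)=\bx+(s-x)Hy+\varrho(x),\qquad \|\varrho(x)\|\le Ce_*,\quad |y^\T S\varrho(x)|\le Ce_S .
\]
Taking covariances under $\pi(dx)$ gives \eqref{cov} and \eqref{cov2}. Taking the mean gives $\bx'=\EE[\bx|z']$, hence the formula for $J-J'$. It also gives the first bound in \eqref{pert}, because $Hy=O_2(\sqrt K\eta)$. The second bound follows from the first and \eqref{nishi}. The third follows from \eqref{qf}.
\end{IEEEproof}

For $k\ge1$ and $L=\{k\}$, the enlarged system is $L=\emptyset$. We then write $v_k,\Gamma_k^S,\Gamma_k$. Since $\nu=z-\sum_{k\ge1}y_ks_k$,
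\begin{equation}\label{ident}
I-H=\Cov(\nu|z)=-\sum_{k=1}^K\Cov(\nu,s_k|z)\,y_k^\T .
\end{equation}
Lemmas \ref{lm-third} and \ref{lm-add} therefore give
\begin{equation}\label{key}
\tau(S(I-H))=\frac1K\sum_{k=1}^Kv_k\,\tau(SD_kH)+O_2(\eta).
\end{equation}

The next lemma is the simplest form of the fluctuation averaging used for local laws \cite{EKYY}. Let $\EE_k$ denote integration over $(y_k,s_k)$.

\begin{lemma}\label{lm-avg}
Let $F_k$ and $F_k^\ell$, $k\ne\ell$, be square integrable, and suppose that $F_k^\ell$ does not depend on $(y_\ell,s_\ell)$. Then
\[
\Big\|\frac1K\sum_{k=1}^K(1-\EE_k)F_k\Big\|_2\le K^{-1/2}\max_k\|(1-\EE_k)F_k\|_2+\max_{k\ne\ell}\|F_k-F_k^\ell\|_2 .
\]
\end{lemma}

\begin{IEEEproof}
For $k\neq\ell$, the inner product of $(1-\EE_k)F_k$ and $(1-\EE_\ell)F_\ell$ is unchanged when $F_k,F_\ell$ are replaced by $F_k-F_k^\ell$ and $F_\ell-F_\ell^k$. Expand the square.
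\end{IEEEproof}

From now on, {\bf A1}--{\bf A4} are in force.

\begin{lemma}\label{lm-stab}
\begin{enumerate}
\item Let $B=[\frac1K|m'(\gamma_k)|\tau(D_\ell D_kT^2)]_{\ell,k=1}^K$. The matrices $(I-A)^{-1}=\sum_{j\ge0}A^j$ and $(I-B)^{-1}$ exist and have bounded maximum row sum norms.
\item Let $\omega_k:\RR\to\RR$ be uniformly bounded together with two derivatives, with $\omega_k(\gamma_k)=m_k$. Suppose that $\omega_k'(\gamma_k)=m'(\gamma_k)$ for all $k$, or that $\omega_k'(\gamma_k)=-m_k^2$ for all $k$. Let $M$ be a random matrix such that $\delta(S)=\tau(S(M-T))$ is negligible. Put
\[
{\cal R}_M(S)=\tau(S(I-M))-\frac1K\sum_{k=1}^K\tau(SD_kM)\,\omega_k(\tau(D_kM)).
\]
Then $\sup_S\|\delta(S)\|_p\le C\sup_S\|{\cal R}_M(S)\|_p+O(K^{-d})$ for $p=1,2$ and all $d$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By \eqref{fp} and $\gamma_km_k\le1$,
\[
\sum_kA_{\ell k}\gamma_k\le\tau(D_\ell T^2(T^{-1}-I))\le(1-c)\gamma_\ell .
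\]
As $c\le\gamma_k\le C$, this proves the claim for $A$.

Let $V=[t_n\sigma_{nk}^2/K]_{n,k\ge1}$ and $\Omega=\diag(|m'(\gamma_k)|)$, so that $B=V^\T V\Omega$. The Hessian of $\Phi_K$ at $t$ is $\frac1{2K}T^{-1}(I-V\Omega V^\T)T^{-1}$. By {\bf A4}, $I-V\Omega V^\T\ge cI$. The columns of $V$ have norm $O(K^{-1/2})$. Hence
\[
(I-B)^{-1}-I=V^\T(I-V\Omega V^\T)^{-1}V\Omega
\]
has entries $O(1/K)$.

For the second part, \eqref{fp} gives the identity
\[
\delta(S)=-{\cal R}_M(ST)-\frac1K\sum_k\big(\tau(SD_kT^2)+\delta(STD_k)\big)\big(\omega_k(\gamma_k+\delta(D_k))-m_k\big).
\]
Let $\Delta=\sup_S\|\delta(S)\|_p$ and $\varepsilon>0$. By Taylor's formula and \eqref{rule},
\[
\delta(S)=\frac1K\sum_k\tau(SD_kT^2)\,|\omega_k'(\gamma_k)|\,\delta(D_k)+O_p\Big(\sup_S\|{\cal R}_M(S)\|_p+\varepsilon\Delta+K^{-d}\Big).
\]
Apply this with $D_\ell$ in place of $S$, and invert $I-A$ or $I-B$. This bounds $\max_\ell\|\delta(D_\ell)\|_p$ by $C$ times the error term. The same equation then bounds $\Delta$ by $C$ times the error term. It remains to take $\varepsilon$ small.
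\end{IEEEproof}

\subsection{Proof of Theorem \ref{th-clt}--(1)}

Let $P=\diag(p_1,\dots,p_K)$ and $Q=(YPY^\T+I)^{-1}$. Define $Q_L$ by deleting the columns in $L$. Fix a smooth function $\chi:\RR\to[0,1]$, with compact support in $(0,\infty)$, which equals one within a fixed distance of all the $\gamma_k$. Put $\omega=\chi m$. The proof has five steps.

\paragraph*{Step 1} We show that $\eta=O(K^{-1/2})$ and that, in the setting of Lemmas \ref{lm-third} and \ref{lm-add},
\begin{equation}\label{step1}
\Gamma^S-\tau(SD_kT)=O_2(K^{-1/2}),\qquad y^\T S\kappa,\ e_S=o_2(K^{-1/2}),\qquad \kappa,\ e_*=o_2(1).
\end{equation}

\paragraph*{Step 2} In the same setting, we prove that
\begin{equation}\label{stein1}
\EE[\Psi(\pi)-(\chi\varphi)(\Gamma)\,|\,\Sigma]=o_1(K^{-1/2}),
\end{equation}
and that, for $X=\Gamma^S-\tau(SD_kT)$ and for $X=Hy$,
\begin{equation}\label{stein2}
\big\|\EE[X(v-\omega(\Gamma))\,|\,\Sigma]\big\|_1\le C\|\partial_yX\|_1+CK^{-1/2}\|X\|_2 .
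\end{equation}

\paragraph*{Step 3} We prove that $\EE\|J-Q\|_F^2=o(K)$.

\paragraph*{Step 4} We prove that $\tau(S(J-T))$ and $\tau(S(Q-T))$ are $o_1(K^{-1/2})$.

\paragraph*{Step 5} We apply these estimates to user $0$.

\medskip
\paragraph*{Step 1: Proof of \eqref{step1}}
Let $|\theta|\le1/4$ and $a_n=(1-\theta S_{nn})^2$. Divide row $n$ of $z-\theta S\nu$ by $\sqrt{a_n}$, apply Theorem \ref{th-first}, and add the entropy of the noise. This gives
\[
\frac{{\cal H}(\theta,S)}K=\min_u\Big(\Phi_K(u)+\frac1{2K}\sum_n(a_n-1)u_n\Big)+\frac N{2K}\log(2\pi e)+o(1).
\]
The minimizer satisfies $u_n\le1/a_n\le2$. By {\bf A4}, the minimum is therefore at least $\Phi_K(t)-\theta\tau(ST)-C\theta^2$. Lemma \ref{lm-apriori} applies with $T'=T$, with $\theta>0$ arbitrarily small, and with $\varepsilon=C\theta$. Hence, in every reduced system,
\begin{equation}\label{negl}
(\xi^1)^\T S\xi^2/K-\tau(ST),\quad \tau(S(H_L-T))\quad\text{and}\quad\tau(S(J_L-T))\quad\text{are negligible.}
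\end{equation}
The last two assertions follow from the first by conditional expectation and the identity in \eqref{nishi}.

We now close Equation \eqref{key}. Let ${\sf v}(a,g)$ be the variance of $\pi_{a,g}$. This function and all its derivatives are bounded. Put
\[
\hat c_k=\bx_k^\T SD_k\bx_k/K,\qquad \hat\gamma_k=\bx_k^\T D_k\bx_k/K,\qquad
F_k=\hat c_k\,{\sf v}(y_k^\T\bx_k+s_k\hat\gamma_k,\hat\gamma_k).
\]
By \eqref{nishi}, \eqref{post} and \eqref{pert}, we have $v_k\tau(SD_kH)=F_k+O_2(\eta)$.

Define $F_k^\ell$ by replacing $\bx_k$ with $\bx_{k\ell}$. The vector $\bx_k-\bx_{k\ell}$ is $O_2(\sqrt K\eta)$ and is independent of $y_k$. Hence $F_k-F_k^\ell=O_2(\eta)$. By Lemma \ref{lm-avg}, we may replace $F_k$ by $\EE_kF_k$ in the average over $k$, at a cost $O_2(\eta)$.

Now $\EE\,{\sf v}(\sqrt gZ+s_0g,g)=m(g)$. Lindeberg's replacement of $y_k$ by a Gaussian vector costs at most $C|\hat c_k|K^{-3/2}\sum_n|(\bx_k)_n|^3$. Therefore
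\[
\EE_kF_k=\hat c_k\,m(\hat\gamma_k)+O_2(K^{-1/2})=\tau(SD_kH)\,\omega(\tau(D_kH))+O_2(\eta),
\]
where \eqref{negl} allowed us to insert $\chi$. Thus ${\cal R}_H(S)=O_2(\eta)$ with $\omega_k=\omega$.

Lemma \ref{lm-stab} and \eqref{pert} give $\tau(S(H_L-T))=O_2(\eta)$ for $|L|\le2$. Lemma \ref{lm-third}--(1) then yields $\eta^2\le C/K+C\eta K^{-1/2}$. So $\eta=O(K^{-1/2})$, and \eqref{step1} follows from \eqref{pert}, \eqref{negl} and Lemma \ref{lm-third}--(3).

\medskip
\paragraph*{Step 2: Proof of \eqref{stein1} and \eqref{stein2}}
Let $\psi(a,g)=\int\Psi(\pi_{a+xg,g})\,\mu(dx)$. By \eqref{lip}, $\psi$ is bounded and Lipschitz on $\RR^2$. For $g>0$, we have $\EE\psi(\sqrt gZ,g)=\varphi(g)$.

Let $X$ be $1$ or one of the two variables in \eqref{stein2}. For fixed $\Sigma$, it is a smooth function of $z$ with bounded derivatives. Since $s$ is independent of $(z,\Sigma)$, the bound \eqref{post} gives
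\begin{equation}\label{topsi}
\EE[X\Psi(\pi)|\Sigma]=\EE[X\psi(h,\Gamma)|\Sigma]+O_1(\|X\|_2\|e_I\|_2).
\end{equation}
Stein's equation $aG-g\,\partial_aG=\chi(g)(\psi(a,g)-\varphi(g))$ has the classical solution
\[
G(a,g)=\chi(g)\int_0^1\frac{\EE\big[Z\,\psi\big(ua+\sqrt{g(1-u^2)}\,Z,\ g\big)\big]}{\sqrt{g(1-u^2)}}\,du .
\]
This function is bounded and Lipschitz, with constants that depend only on $\chi$ and on the corresponding constants of $\psi$. In what follows we may assume that $\psi$ is smooth, since mollification preserves these constants and converges uniformly.

As $h=-\partial_y\log f$, integration by parts gives $\EE[hF|\Sigma]=\EE[\partial_yF|\Sigma]$. Take $F=XG(h,\Gamma)$. Since $\partial_yh=\Gamma$ and $\partial_y\Gamma=y^\T\kappa$,
\[
\EE\big[X\chi(\Gamma)(\psi(h,\Gamma)-\varphi(\Gamma))\,\big|\,\Sigma\big]=\EE\big[G\,\partial_yX+X\,\partial_gG\;y^\T\kappa\,\big|\,\Sigma\big].
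\]
Together with \eqref{topsi} and \eqref{step1}, this yields
\[
\big\|\EE[X(\Psi(\pi)-(\chi\varphi)(\Gamma))|\Sigma]\big\|_1\le C\|\partial_yX\|_1+o(K^{-1/2})\|X\|_2+C\|X{\bf 1}_{\chi(\Gamma)\ne1}\|_1 .
\]
By \eqref{step1}, $\PP(\chi(\Gamma)\ne1)=O(1/K)$. Taking $X=1$ proves \eqref{stein1}. Taking $\Psi$ to be the variance and using the Cauchy--Schwarz inequality proves \eqref{stein2}.

\medskip
\paragraph*{Step 3: Comparison of $J$ and $Q$}
Apply \eqref{stein2} to $X=H_ky_k$. Here $X=O_2(1)$ and $\partial_yX=\kappa=o_2(1)$. Since $\Gamma_k-\gamma_k=o_2(1)$, we obtain
\[
\EE[v_kH_ky_k|\Sigma]=m_kJ_ky_k+o_1(1).
\]
Let $d_k=-\EE[\Cov(\nu,s_k|z)|\Sigma]$. Then \eqref{cov} and \eqref{cov2} give, respectively,
\[
d_k=m_kJ_ky_k+o_1(1),\qquad Jy_k=(1-\gamma_km_k)J_ky_k+o_1(1).
\]
The second relation is the nonlinear counterpart of the rank one perturbation formula. By the definition of $p_k$, we get $d_k-p_kJy_k=o_1(1)$. This vector is also $o_2(1)$, because $\|d_k\|\le1$ and $\|Jy_k\|\le\|y_k\|$.

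Let ${\cal E}$ be the matrix with columns $d_k-p_kJy_k$, so that $\EE\|{\cal E}\|_F^2=o(K)$. By \eqref{ident}, $I-J=JYPY^\T+{\cal E}Y^\T$. Equivalently,
\[
Q-J={\cal E}Y^\T Q .
\]
Since $\|Y^\T Q\|\le(\min_kp_k)^{-1/2}$, Step 3 is proved.

\medskip
\paragraph*{Step 4: The traces of $J$ and $Q$}
We treat $M=J$ and $M=Q$ together. For $J$, take $\omega_k=\omega$. For $Q$, take $\omega_k(g)=p_k/(1+p_kg)$ on $[0,\infty)$, smoothly extended to $\RR$. In the latter case, $\omega_k(\gamma_k)=m_k$ and $\omega_k'(\gamma_k)=-m_k^2$.

In both cases $\tau(S(M-T))$ is negligible. For $J$, this is \eqref{negl}. For $Q$, the mean tends to zero by Step 3. Changing one column changes $\tr SQ$ by at most $2$, so McDiarmid's inequality applies.

We shall use twice the expansion
\begin{equation}\label{taylor}
a\,\omega_k(g)=a_0\omega_k(g_0)+(a-a_0)\omega_k(g_0)+a_0\omega_k'(g_0)(g-g_0)+O\big(|a-a_0||g-g_0|+|a_0||g-g_0|^2\big).
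\end{equation}
Put $F_k=(y_k^\T SM_ky_k)\,\omega_k(y_k^\T M_ky_k)$. We claim that
\begin{equation}\label{quenched}
\tau(S(I-M))=\frac1K\sum_{k=1}^KF_k+o_1(K^{-1/2}).
\end{equation}
For $Q$, this holds without error, by the matrix inversion lemma. For $J$, Equations \eqref{ident}, \eqref{cov} and \eqref{step1} give
\[
\tau(S(I-J))=\frac1K\sum_k\EE[v_k\Gamma_k^S|\Sigma]+o_1(K^{-1/2}).
\]
Write $\Gamma_k^S=\tau(SD_kT)+X$. Then $X=O_2(K^{-1/2})$ and $\partial_yX=y^\T S\kappa=o_2(K^{-1/2})$. By \eqref{stein1} and \eqref{stein2},
\[
\EE[v_k\Gamma_k^S|\Sigma]=\EE[\Gamma_k^S\omega(\Gamma_k)|\Sigma]+o_1(K^{-1/2}).
\]
Apply \eqref{taylor} around the means of $\Gamma_k^S$ and $\Gamma_k$ given $\Sigma$. The last conditional expectation becomes $F_k+O_1(1/K)$, which proves \eqref{quenched}.

Next, we have $0\le M\le M_k\le M_{k\ell}\le I$ and $\EE\,\tr(M_{k\ell}-M)\le C$. For $J$, this follows from Lemma \ref{lm-add} and Step 1. For $Q$, the difference has rank at most two. The variable $\tau(M_{k\ell}-M)$ is nonnegative and negligible, and its mean is $O(1/K)$. By \eqref{rule}, it is $o_2(K^{-1/2})$. Also, $\EE\|M_{k\ell}-M_k\|_F^2\le C$. So \eqref{qf} gives
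\[
y_k^\T S(M_{k\ell}-M_k)y_k=o_2(K^{-1/2}).
\]
Define $F_k^\ell$ by replacing $M_k$ with $M_{k\ell}$. Then $F_k-F_k^\ell=o_2(K^{-1/2})$, while $(1-\EE_k)F_k=O_2(K^{-1/2})$ by \eqref{qf}. Lemma \ref{lm-avg} allows us to replace $F_k$ by $\EE_kF_k$ in \eqref{quenched}.

Finally, by \eqref{taylor} and \eqref{qf},
\[
\EE_kF_k=\tau(SD_kM_k)\,\omega_k(\tau(D_kM_k))+O(1/K)=\tau(SD_kM)\,\omega_k(\tau(D_kM))+O_1(1/K).
\]
Thus ${\cal R}_M(S)=o_1(K^{-1/2})$, and Lemma \ref{lm-stab} completes Step 4.

\medskip
\paragraph*{Step 5: Conclusion}
Take $L=\emptyset$ and $k=0$, so that $z'=r$ and $\Gamma=y_0^\T Hy_0$. Since $\varphi$ is bounded and continuously differentiable, for each $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{equation}\label{lin}
|(\chi\varphi)(g)-\varphi(\gamma_0)-\varphi'(\gamma_0)(g-\gamma_0)|\le\varepsilon|g-\gamma_0|+C_\varepsilon(g-\gamma_0)^2 .
\end{equation}
The same bound holds for $\varphi$ itself on $[0,\infty)$. By \eqref{stein1} and \eqref{step1},
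\[
R_K=\varphi(\gamma_0)+\varphi'(\gamma_0)(y_0^\T Jy_0-\gamma_0)+o_1(K^{-1/2}).
\]
The matrices $J$ and $Q$ are independent of $y_0$. By \eqref{qf} and Steps 3 and 4, we have $y_0^\T(J-Q)y_0=o_1(K^{-1/2})$. Hence
\begin{equation}\label{final}
R_K=\varphi(\gamma_0)+\varphi'(\gamma_0)(\beta_K-\gamma_0)+o_1(K^{-1/2}).
\end{equation}
Now $\beta_K-\gamma_0$ is the sum of $\beta_K-\tau(D_0Q)=O_2(K^{-1/2})$ and of the bounded variable $\tau(D_0(Q-T))=o_1(K^{-1/2})$. So it is $O_1(K^{-1/2})$, and its second moment is $o(K^{-1/2})$. By \eqref{lin}, $\varphi(\beta_K)$ also has the expansion \eqref{final}. This proves the first part of the theorem.

\subsection{Proof of Theorem \ref{th-clt}--(2)}

What remains concerns a linear receiver, and we follow \cite[Section V]{KKHN}. By Lemma \ref{lm-stab}, $\Theta_K$ is well defined and bounded. The entries of $(I-A)^{-1}-I$ are nonnegative. Hence
\[
\Theta_K^2\ge c\Big(\frac1K\sum_{k=1}^K\tau(D_0D_k)\Big)^2+c\,(\EE W^4-1),
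\]
which is bounded away from zero by {\bf A5}.

By \eqref{final} and Step 4, it is enough to study $\sqrt K(\beta_K-\tau(D_0Q))$. Given $Y$, this is a centered quadratic form with variance
\[
V_K=2\tau(D_0QD_0Q)+(\EE W^4-3)\,\tau\big(D_0^2(\diag\,Q)^2\big).
\]
We use the following case of the CLT of \cite{BGK}. Let $w\in\RR^N$ have i.i.d.\ coordinates distributed as $W$. If the symmetric matrices $M$ have bounded spectral norm and $\mathrm{Var}(w^\T Mw)\ge cN$, then the standardized form $w^\T Mw$ converges in law to ${\cal N}(0,1)$. We apply this conditionally on $Y$, along subsequences. It thus suffices to prove that $V_K-\Theta_K^2\to0$ in probability.

We have $|Q_{nn}-(Q_k)_{nn}|\le(Q_ky_k)_n^2=O_2(1/K)$. The Efron--Stein inequality gives $\mathrm{Var}\,Q_{nn}=O(1/K)$. Step 4, with a matrix $S$ of signs, gives $\frac1K\sum_n|\EE Q_{nn}-t_n|\to0$. Therefore $\tau(D_0^2(\diag\,Q)^2)=\tau(D_0^2T^2)+o_1(1)$.

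Let $U_\ell=\tau(D_0QD_\ell Q)$ for $0\le\ell\le K$. The identity $Q=T+T(T^{-1}-Q^{-1})Q$ gives
\[
U_\ell=\tau(D_0QD_\ell T)+\frac1K\sum_{k=1}^K\Big(m_k\tau(D_kQD_0QD_\ell T)-p_k\,y_k^\T QD_0QD_\ell Ty_k\Big).
\]
Put $\hat m_k=p_k/(1+p_ky_k^\T Q_ky_k)=m_k+o_2(1)$. Then $p_ky_k^\T Q=\hat m_ky_k^\T Q_k$ and $Q=Q_k-\hat m_kQ_ky_ky_k^\T Q_k$. Using \eqref{qf} and Step 4, we get
\[
p_k\,y_k^\T QD_0QD_\ell Ty_k=m_k\tau(D_kQD_0QD_\ell T)-m_k^2\,U_k\,\tau(D_kD_\ell T^2)+o_1(1).
\]
Consequently, uniformly in $0\le\ell\le K$,
\[
U_\ell=\tau(D_0D_\ell T^2)+\frac1K\sum_{k=1}^Km_k^2\,\tau(D_\ell D_kT^2)\,U_k+o_1(1).
\]
Solve the equations with $\ell\ge1$ by Lemma \ref{lm-stab}, and substitute in the equation with $\ell=0$:
\[
U_0=\tau(D_0^2T^2)+\frac1K{\bf g}^\T\diag(m_k^2)(I-A)^{-1}{\bf g}+o_1(1).
\]
So $V_K=\Theta_K^2+o_1(1)$, and Theorem \ref{th-clt} is proved.

\appendix

\subsection{Proof of Theorem \ref{th-first}}

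The argument is a discrete version of adaptive interpolation \cite{BM}, close to the Hamilton--Jacobi approach of \cite{Mou}. From Section \ref{sec-proof} it uses only Lemmas \ref{lm-apriori}--\ref{lm-add} and their consequence \eqref{key}, which do not rely on Theorem \ref{th-first}.

Take $\rho=1$, and write $s=(s_1,\dots,s_K)$. For $\lambda\ge0$ and $q\in[0,\infty)^K$, let the receiver observe $\sqrt\lambda\,Ys+\nu$ and the scalar outputs $\sqrt{q_k}\,s_k+Z_k$, with independent standard Gaussian $Z_k$. Let $KF(\lambda,q)$ be the mutual information between $s$ and these observations, given $Y$. Let $M_k$ be the MMSE of $s_k$, and put $E_n=\frac1K\sum_k\sigma_{nk}^2M_k\in[0,\sigma_{\max}^2]$.

The function $F$ is jointly concave \cite{PP}. By the I-MMSE relation, $\partial_{q_k}F=M_k/(2K)$, and $2K\partial_\lambda F$ is the MMSE of $Ys$. In particular, $0\le\partial_\lambda F\le C$. Also, $F(0,q)=\frac1K\sum_ki(q_k)$.

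\emph{Claim.} Fix $\delta\in(0,1)$. For all large $K$, all $q$ and all $\lambda\in[\delta,1]$, there is $\lambda'\in[\lambda,\lambda+\delta^2]$ such that, at $(\lambda',q)$,
\begin{equation}\label{hj}
\Big|\partial_\lambda F-\frac1{2K}\sum_n\frac{E_n}{1+\lambda'E_n}\Big|\le\delta .
\end{equation}

To prove it, condition on the scalar outputs together with $\Sigma$. The symbols remain independent and supported by $[-b,b]$. Lemmas \ref{lm-apriori}--\ref{lm-add} and \eqref{key} then hold with the same proofs, uniformly in $q$: one replaces $\mu$ by the conditional law of each symbol and attaches $Z_k$ to the pair $(y_k,s_k)$.

Let $J(\lambda,a)$ be the Fisher matrix when the noise has covariance $\diag(a)$. It is nonincreasing in $a$, since adding independent noise replaces the score by a conditional expectation. For scalar $a$, we have $J(\lambda,a)=a^{-1}J(\lambda/a,1)$. Moreover,
\begin{equation}\label{fisher}
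\EE\,\tau(J(\lambda,1))=N/K-2\lambda\,\partial_\lambda F .
\end{equation}
Fix a small $\theta>0$. The function $\partial_\lambda F$ is monotone and bounded. By the pigeonhole principle, there is $\lambda'\in[\lambda,\lambda+\delta^2]$ such that it varies by at most $C\theta/\delta^2$ on $[\lambda'(1+\theta)^{-2},\lambda'(1-\theta)^{-2}]$. Put $j_n=\EE J_{nn}(\lambda',1)$. Monotonicity and \eqref{fisher} give
\[
\frac1K\sum_n|\EE J_{nn}(\lambda',a)-j_n|\le C\theta/\delta^2\quad\text{for all }a\in[(1-\theta)^2,(1+\theta)^2]^N .
\]
By de Bruijn's identity, the derivative of the entropy with respect to $a_n$ is $\frac12\EE J_{nn}$. So Lemma \ref{lm-apriori} applies with $T'=\diag(j_n)$ and $\varepsilon=C\theta/\delta^2$. It follows that $\|\tau(S(H-T'))\|_1\le C\theta/\delta^2+o(1)$.

Take expectations in \eqref{key}, for the profile $\lambda'\sigma_{nk}^2$ and a matrix $S$ of signs. Since $\eta\to0$,
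\[
\frac1K\sum_n|1-j_n-\lambda'j_nE_n|\le C\theta/\delta^2+o(1).
\]
By \eqref{fisher}, $\partial_\lambda F=\frac1{2K\lambda'}\sum_n(1-j_n)$. For $\theta$ small enough, this proves the claim.

We shall use the elementary inequality
\begin{equation}\label{dual}
\frac E{1+\lambda E}-aE\le\frac{(1-\sqrt a)^2}\lambda\qquad(E,a\ge0,\ \lambda>0),
\end{equation}
with equality at $a=(1+\lambda E)^{-2}$. For $a\in(0,1]^N$, put ${\cal C}(\lambda,a)=\frac1{2K\lambda}\sum_n(1-\sqrt{a_n})^2$ and $\gamma(a)=(\gamma_k(a))_{k=1}^K$. Note that $\sum_k\gamma_k(a)M_k=\sum_na_nE_n$. Let $1/\delta$ be an integer.

\emph{Lower bound.} At a point $(l\delta,q)$ with $l\ge1$, choose $\lambda'=\lambda_l'$ by the claim, and set $a_n^l=(1+\lambda'_lE_n)^{-2}\in[c,1]$. Concavity at $(\lambda'_l,q)$, together with \eqref{hj} and the equality case of \eqref{dual}, gives
\[
F(l\delta,q)\ge F\big((l-1)\delta,\ q+\delta\gamma(a^l)\big)+\delta\,{\cal C}(\lambda_l',a^l)-C\delta^2 .
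\]
Iterate this from $(1,0)$ down to $\lambda=0$, and let $u=\delta\sum_la^l\in[c,1]^N$. Apply \eqref{dual} with $E=1/u_n-1$ and sum over $l$. This gives
\[
\delta\sum_l{\cal C}(\lambda_l',a^l)\ge\frac1{2K}\sum_n(u_n-1-\log u_n)-C\delta .
\]
Hence $F(1,0)\ge\Phi_K(u)-C\delta\ge\Phi_K(t)-C\delta$.

\emph{Upper bound.} Put $x_n=1/t_n-1$ and $a_n^l=(1+l\delta x_n)^{-2}$. For $1\le l<1/\delta$, apply the claim at $(l\delta,q+\delta\gamma(a^l))$. Concavity at the resulting point, \eqref{hj} and \eqref{dual} give
\[
F((l+1)\delta,q)\le F\big(l\delta,\ q+\delta\gamma(a^l)\big)+\delta\,{\cal C}(l\delta,a^l)+C\delta^2 .
\]
Iterate this from $(1,0)$, and use $F(\delta,q)\le F(0,q)+C\delta$ at the end. The sums that appear are Riemann sums for
\[
\int_0^1\frac{d\lambda}{(1+\lambda x_n)^2}=t_n,\qquad \int_0^1\frac{\lambda x_n^2\,d\lambda}{(1+\lambda x_n)^2}=t_n-1-\log t_n .
\]
Hence $F(1,0)\le\Phi_K(t)+C\delta$. Since $\delta$ is arbitrary, the theorem follows.

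\subsection{Proof of Proposition \ref{prop-generic}}

1) Write $\bar u=\frac1K\sum_nu_n$ and $G_\rho=\Phi_K+\frac N{2K}\log\rho$. Then $G_{\rho+x}(u)=G_\rho(u)+x\bar u/2$. The function $w(\rho)=\min G_\rho$ is concave, and its slopes are bounded on $[\rho_1/2,2\rho_2]$.

Let $R$ be large. Apply the Hardy--Littlewood maximal inequality to the measure $-w''$. For $\rho\in[\rho_1,\rho_2]$ outside a set of measure $C/R$, we obtain
\[
w(\rho+x)\ge w(\rho)+x\bar t/2-Rx^2\quad\text{for }|x|\le\rho_1/2 .
\]
Let $u\in(0,2/\rho]^N$. The inequality $G_{\rho+x}(u)\ge w(\rho+x)$, with $x=(\bar t-\bar u)/(4R)$, gives
\[
\Phi_K(u)-\Phi_K(t)\ge(\bar u-\bar t)^2/(16R).
\]
The mixed second derivatives of $\Phi_K$ are nonpositive. Therefore $\Phi_K(u)+\Phi_K(t)\ge\Phi_K(u\vee t)+\Phi_K(u\wedge t)$. Apply the previous bound to $u\vee t$ and to $u\wedge t$. With $d=\frac1K\sum_n|u_n-t_n|$, this gives
\[
\Phi_K(u)-\Phi_K(t)\ge d^2/(32R).
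\]
On the other hand, $|\gamma_k(u)-\gamma_k|\le\sigma_{\max}^2d$. Taylor's formula at the critical point $t$ then gives
\[
\Phi_K(u)-\Phi_K(t)\ge\frac{\rho^2}{16K}\|u-t\|^2-Cd^2 .
\]
The last two inequalities imply \eqref{growth}, with a constant that depends on $R$ but not on $K$.

2) Let $u\in(0,2/\rho]^N$, and let $u^\circ$ be the constant vector with the same sum. By strong convexity of $-\log$,
\[
\Phi_K(u)\ge\Phi_K(u^\circ)+\frac{\rho^2}{16K}\|u-u^\circ\|^2 .
\]
Up to a constant, $\Phi_K(u^\circ)$ equals $i(g)+(\rho g-\frac NK\log g)/2$ at $g=\bar u$. This function converges, locally in $C^2$, to the one in the statement, and it tends to infinity at $0$ uniformly in $K$. It thus grows quadratically from its minimizer on the relevant range, which gives {\bf A4}.

The minimum of the limiting function is concave in $\rho$. Two distinct minimizers produce a kink, and this can happen for only countably many $\rho$. At a degenerate critical point $g$, we have $\rho=\alpha/g-m(g)$, and $g$ is a critical point of the right-hand side. That function is analytic and nonconstant, so it has at most countably many critical points.

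\end{document}
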